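# Sparse Solutions of Tensor Equations under Restricted Isometry: A Quasi-Polynomial Algorithm and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of finding a $k$-sparse solution of $l$ tensor equations of fixed order $m\ge3$ in $n$ unknowns. Our only structural assumption is a restricted isometry property (RIP): every subsystem in $3k$ unknowns acts almost isometrically on its monomials. If the isometry constant and the relative noise are below a constant depending on $m$, we show that a thresholding method converges linearly, up to the noise level, after an initialization that takes $l\,n^{O(\log n)}$ arithmetic operations. We then prove, assuming the randomized Satisfiability Hypothesis (Weak ETH), that no algorithm runs in time $n^{O((\log n)^\gamma)}$ with $\gamma<1/7$. This holds for every fixed positive isometry constant, even when the equations have an exact 0-1 solution. Under that hypothesis, the problem therefore has quasi-polynomial complexity, whereas its linear counterpart is solvable in polynomial time.

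**Key words:** *tensor equations, sparse least squares, restricted isometry property, hard thresholding, quasi-polynomial time*

**Mathematics Subject Classification:** *90C26, 15A69, 68Q17*

## 1 Introduction

The basic model of compressed sensing is

$$\min\{\|Ax-b\|^2:\ \|x\|_0\le k\}.\tag{1.1}$$

It is NP-hard in general. However, if every set of $3k$ columns of $A$ is nearly orthonormal, then thresholding methods recover sparse solutions stably in polynomial time [6, 14, 26].

For an $m$-th order tensor $\mathscr A$ of size $l\times n\times\cdots\times n$, the corresponding model is

$$\min\{\tfrac12\|\mathscr Ax^{m-1}-b\|^2:\ \|x\|_0\le k\}.\tag{1.2}$$

Li, Luo and Chen [18] gave a locally convergent Newton method for square tensors. Deng and Huang [10] treated rectangular tensors and obtained global linear convergence. They assumed the RIP for the majorization matrix, and a power Lipschitz condition, relative to the solution, for the rest of the tensor. They asked how the latter condition could be weakened. This raises the question of whether restricted isometry alone, imposed on all the monomials of a small subsystem, makes (1.2) tractable.

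Known guarantees require more. Regarding the monomials as independent unknowns calls for the linear RIP of order about $k^{m-1}$. For $m=3$, Foucart, Gribonval, Jacques and Rauhut [13] obtained a polynomial-time method from the RIP on principal submatrices of size about $k^2$, and asked whether a smaller size would do. Sparse power factorization [17] uses a weaker RIP, but needs a good starting point or a solution with dominant entries. On the negative side, there are average-case reductions for related noisy models [5]. There are also worst-case lower bounds for densest $k$-subgraph [4, 19], but those reductions do not produce near-isometric equations with an exact solution.

In this paper we answer the question for every fixed $m\ge3$. Let $\delta_s$ be the isometry constant of the subsystems in $s$ unknowns (Definition 2.1).

- **Restricted isometry suffices in quasi-polynomial time.** If $\delta_{3k}$ and the relative noise are below a constant depending on $m$, every $k$-sparse solution is recovered stably with $l\,n^{O(\log(2n/k))}$ operations. The cost is polynomial if both quantities are polynomially small in $n$ (Theorem 4.3 and Corollary 4.4).
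- **It does not suffice in polynomial time, assuming the randomized Satisfiability Hypothesis.** For any fixed $C$, $\delta>0$ and $\gamma<1/7$, exact equations with $\delta_{Ck}\le\delta$ cannot be solved in time $n^{O((\log n)^\gamma)}$, even up to a residual $\|b\|/2$ (Theorem 5.8).

The two exponents do not match, and we leave this gap open. The lower bound does not use the Exponential Time Hypothesis, which has recently been refuted (see [20]).

Section 2 collects notation and known results. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Throughout, $d:=m-1\ge2$, $k\le n$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. The operator $\mathcal H_k$ keeps $k$ entries of largest absolute value, with ties broken by index.

For an order-$d$ tensor $X$, let $(\mathscr AX)_i=\sum_{e\in[n]^d}a_{ie}X_e$, so that $\mathscr Ax^d=\mathscr A(x^{\otimes d})$. The adjoint of this map is $\mathscr A^*$. For $B\subseteq[n]$, the tensor $X_B$ keeps the entries indexed by $B^d$ and is zero elsewhere. The same notation is used for vectors.

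Symmetrizing $\mathscr A$ in its last $d$ indices does not change its action on symmetric tensors. In Sections 2–4 we assume that this has been done.

**Definition 2.1.** The constant $\delta_s=\delta_s(\mathscr A)$ is the least $\delta\ge0$ such that

$$(1-\delta)\|X\|^2\le\|\mathscr AX\|^2\le(1+\delta)\|X\|^2$$

for every symmetric $X$ with $X=X_B$ for some $|B|\le s$.

**Remark 2.2.** For $m=2$ this is the usual RIP, and for $m=3$ it is the bisparse RIP of [13] without a rank restriction. Taking $X$ diagonal gives the RIP of the majorization matrix. The condition $\delta_s<1$ forces $l\ge\binom{s+d-1}{d}$ when $s\le n$.

Our hypothesis is incomparable with that of [10]. Row diagonal tensors violate it. Conversely, suppose $\delta_2<1$, $k\ge2$ and $x^*=e_1$. At $x=e_1+te_2$, the off-diagonal part of $\mathscr Ax^d$ has norm of order $t$ as $t\downarrow0$, while the power Lipschitz condition requires $O(t^d)$.

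**Lemma 2.3.** *Let $|B|\le s$ and $\delta_s\le1$. For symmetric $X=X_B$ and any $r\in\mathbb R^l$,*

$$\|(\mathscr A^*\mathscr AX-X)_B\|\le\delta_s\|X\|,\qquad\|(\mathscr A^*r)_B\|\le2\|r\|.$$

*Proof.* On the symmetric tensors supported in $B^d$, the squared singular values of $\mathscr A$ lie in $[1-\delta_s,1+\delta_s]$. □

The next two results are needed only in Section 5.

**Lemma 2.4** ([11]; see [16, Theorem 3.3]). *Let $\alpha_1,\dots,\alpha_{2t}$ be distinct nonzero elements of a finite field $\mathbb F$, and let*

$$G_i(z)=\sum_{j=1}^{2t}\alpha_j^i\,z_j^{2^{2t-j}}.$$

*For $1\le s\le t$, the polynomials $G_1,\dots,G_s$ have at most $2^{(2t-1)s}$ common zeros in any $s$-dimensional subspace of $\mathbb F^{2t}$.*

For a square matrix $F$, let $\|F\|_{(s)}$ be the maximum of $|v^\top Fv|$ over $s$-sparse unit vectors $v$.

**Lemma 2.5.** *Let $y_1,\dots,y_R$ be independent random vectors in $[-1,1]^M$. Suppose $s\le R$ and $\|R^{-1}\sum_i\mathbb Ey_iy_i^\top\|_{(s)}\le1$. With $\Delta=\sqrt{s/R}\,\log^2(2RM)$,*

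$$\mathbb E\,\Big\|R^{-1}\sum_i(y_iy_i^\top-\mathbb Ey_iy_i^\top)\Big\|_{(s)}=O(\Delta+\Delta^2).$$

*Proof.* For fixed $y_i$ and independent random signs, the Rudelson–Vershynin inequality ([21]; see [14, Lemma 12.36]) gives

$$\mathbb E\Big\|R^{-1}\sum\pm y_iy_i^\top\Big\|_{(s)}\le O(\Delta)\,\Big\|R^{-1}\sum y_iy_i^\top\Big\|_{(s)}^{1/2}.$$

By symmetrization and Jensen's inequality, the quantity $E$ to be bounded satisfies $E\le O(\Delta)\sqrt{E+1}$. □

## 3 Algorithm Design

We first describe the idea. If $b=\mathscr A(x^*)^d$, then $T=\mathscr A^*b$ is close to $(x^*)^{\otimes d}$ on every small principal subtensor containing the support of $x^*$. For $I\in[n]^{d-1}$, the fibre $T(I,\cdot)$ is therefore a noisy multiple of $x^*$.

A single fibre may contain many spurious large entries. A coordinatewise median of logarithmically many well-chosen fibres removes them, and we search over all choices. Searching over logarithmically many indices goes back to Feige and Seltser [12], and our analysis uses length-squared sampling [15]. The later iterations are truncated power steps [25].

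For a symmetric tensor $T$ and a vector $g\ne0$, let $v=\mathcal H_k(g)/\|\mathcal H_k(g)\|$ and $\rho=\langle T,v^{\otimes d}\rangle$. Define

$$\mathcal R(T,g)=\begin{cases}\rho^{1/d}\,v,&m\text{ even},\\ \max\{\rho,0\}^{1/d}\,v,&m\text{ odd},\end{cases}$$

and set $\mathcal R(T,0)=0$.

**Algorithm 3.1.** Choose an integer $q\ge1$.

**Step 1:** Let $T=\mathscr A^*b$. For all $j\in[n]$ and $I_1,\dots,I_{2q-1}\in[n]^{d-1}$ such that every $T(I_a,j)$ is nonzero, form the vector

$$g_i=\operatorname*{median}_{1\le a\le2q-1}\frac{T(I_a,i)}{T(I_a,j)},\qquad i\in[n].\tag{3.1}$$

Among the candidates $x=\mathcal R(T,g)$, let $x^{(0)}$ minimize $\|\mathscr Ax^d-b\|$. If there is no candidate, set $x^{(0)}=0$.

**Step 2:** For $p=0,1,\dots$, set

$$T^{(p)}=(x^{(p)})^{\otimes d}+\mathscr A^*\big(b-\mathscr A(x^{(p)})^d\big),\qquad x^{(p+1)}=\mathcal R\big(T^{(p)},\,T^{(p)}(x^{(p)})^{d-1}\big).$$

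For fixed $m$, Step 1 takes $l\,n^{O(q)}$ arithmetic operations, counting comparisons and roots. Each iteration of Step 2 takes $O(ln^d)$ operations.

## 4 Convergence Analysis

Let $x^*\ne0$ be $k$-sparse with support $S$, and put $X^*=(x^*)^{\otimes d}$. Call $B$ *admissible* if $B\supseteq S$ and $|B|\le2k$. In the next two lemmas, $\|x^*\|=1$ and $T$ is a symmetric tensor satisfying

$$\|(T-X^*)_B\|\le\varepsilon\quad\text{for all admissible }B.\tag{4.1}$$

**Lemma 4.1.** *Suppose that, for some $c\ne0$ and $\zeta<1/2$,*

$$\|(g/c-x^*)_B\|\le\zeta\quad\text{for all admissible }B.\tag{4.2}$$

*Then $x=\mathcal R(T,g)$ satisfies $\|x^{\otimes d}-X^*\|\le\varepsilon+4d\zeta$.*

*Proof.* Let $y=\mathcal H_k(g/c)$ and $B=S\cup\operatorname{supp}(y)$. The vector $y$ is a best $k$-sparse approximation of $g/c$, and both $y$ and $x^*$ vanish outside $B$. Hence $\|(y-g/c)_B\|\le\zeta$, and so $\|y-x^*\|\le2\zeta<1$.

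For $w=y/\|y\|$ we get $\|w-x^*\|\le4\zeta$, and thus $\|w^{\otimes d}-X^*\|\le4d\zeta$. Now $x^{\otimes d}$ is the projection of $T_B$ onto the line spanned by $w^{\otimes d}$ if $m$ is even, and onto the ray spanned by it if $m$ is odd. This projection is nonexpansive and moves $X^*$ by at most $4d\zeta$. □

**Lemma 4.2.** *Suppose $\zeta:=12\varepsilon\min\{(n/k)^{1/(2q)},k^{(d-1)/2}\}<1/2$. Then one of the vectors (3.1) satisfies (4.2) for some $c\ne0$.*

*Proof.* Let $W=T-X^*$. For $I=(i_1,\dots,i_{d-1})\in S^{d-1}$, put $x_I^*=x^*_{i_1}\cdots x^*_{i_{d-1}}$ and $Z_i(I)=W(I,i)/x_I^*$. Then

$$T(I,i)=x_I^*\,\big(x_i^*+Z_i(I)\big).$$

Suppose first that the minimum is $k^{(d-1)/2}$. Take every $I_a$ equal to $I=(i_0,\dots,i_0)$, where $|x^*_{i_0}|\ge k^{-1/2}$. Then $\|Z(I)_B\|\le\varepsilon k^{(d-1)/2}<1$ for all admissible $B$. So the fibre $T(I,\cdot)$ is nonzero, and for a suitable $j$ the vector (3.1) is a nonzero multiple of it. This proves (4.2).

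In the other case, draw $I\in S^{d-1}$ with probability $(x_I^*)^2$, and let

$$\sigma_i^2:=\mathbb EZ_i(I)^2=\sum_{I\in S^{d-1}}W(I,i)^2.$$

By (4.1), $\sum_{i\in B}\sigma_i^2\le\varepsilon^2$ whenever $|B|\le k$. Taking $B=S$, we find $j\in S$ with $\sigma_j\le\varepsilon|x_j^*|$.

Call $I$ *good* if $|Z_j(I)|\le2\varepsilon|x_j^*|$. By Markov's inequality, this has probability at least $3/4$. Since $\varepsilon\le1/4$, a good $I$ satisfies $T(I,j)\ne0$ and

$$\Big|x_j^*\frac{T(I,i)}{T(I,j)}-x_i^*\Big|\le2|Z_i(I)|+4\varepsilon|x_i^*|,\qquad i\in[n].$$

Draw $I_1,\dots,I_{2q-1}$ independently, each conditioned on being good. Let $\bar Z_i$ be the median of the numbers $|Z_i(I_a)|$. At least $q$ of these numbers are at most $\bar Z_i$, so

$$|x_j^*g_i-x_i^*|\le2\bar Z_i+4\varepsilon|x_i^*|.\tag{4.3}$$

At least $q$ of them are at least $\bar Z_i$, so $\bar Z_i^{2q}\le\sum_{|J|=q}\prod_{a\in J}Z_i(I_a)^2$. Conditioning multiplies second moments by at most $4/3$, and there are at most $4^q$ sets $J$. Hence

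$$\mathbb E\bar Z_i^{2q}\le\big(\tfrac{16}3\sigma_i^2\big)^q.$$

Let $B_0$ index the $k$ largest $\sigma_i$. Then $\sigma_i^2\le\varepsilon^2/k$ for $i\notin B_0$. By Hölder's inequality, every admissible $B$ satisfies

$$\|\bar Z_B\|^2\le\sum_{i\in B_0}\bar Z_i^2+(2k)^{1-1/q}\Big(\sum_{i\notin B_0}\bar Z_i^{2q}\Big)^{1/q}.$$

The right side does not depend on $B$. By Jensen's inequality, its expectation is at most

$$\tfrac{16}3\varepsilon^2\big(1+2(n/k)^{1/q}\big)\le16\varepsilon^2(n/k)^{1/q}.$$

Fix fibres for which it is at most this value. Then (4.3) gives (4.2) with $c=1/x_j^*$. □

Now we prove the convergence of Algorithm 3.1.

**Theorem 4.3.** *Let $x^*\ne0$ be $k$-sparse, for example an optimal solution of (1.2), and let $r=b-\mathscr A(x^*)^d$. Suppose that*

$$\varepsilon:=\delta_{3k}+\frac{2\|r\|}{\|x^*\|^d}\le\frac1{200d}\max\Big\{(k/n)^{1/(2q)},\ k^{-(d-1)/2}\Big\}.\tag{4.4}$$

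*Then, for all $p\ge0$,*

$$\|(x^{(p)})^{\otimes d}-X^*\|\le2^{-p-1}\|x^*\|^d+36d\|r\|.$$

*Proof.* The algorithm commutes with positive rescaling, so we may assume $\|x^*\|=1$. Write $\delta=\delta_{3k}$ and $e_p=\|(x^{(p)})^{\otimes d}-X^*\|$. Note that $\varepsilon\le1/400$.

By Lemma 2.3, $T=\mathscr A^*b$ satisfies (4.1). By Lemmas 4.1 and 4.2, some candidate in Step 1 has error at most $\varepsilon+48/200\le1/4$. Since $x^{(0)}$ has the smallest residual,

$$\sqrt{1-\delta}\,e_0\le\|\mathscr A(x^{(0)})^d-b\|+\|r\|\le\tfrac14\sqrt{1+\delta}+2\|r\|.$$

Thus $e_0\le1/2$.

Suppose $e_p\le1/2$, and write $x=x^{(p)}$. Then $x\ne0$, and $X^*$ is within $1/2$ of the line spanned by $x^{\otimes d}$. Therefore $c:=\langle x,x^*\rangle^{d-1}$ satisfies $|c|\ge\|x\|^{d-1}/2$.

We have

$$T^{(p)}-X^*=(\mathscr A^*\mathscr A-I)(X^*-x^{\otimes d})+\mathscr A^*r.$$

For admissible $B$, the set $B'=B\cup\operatorname{supp}(x)$ has at most $3k$ elements. Lemma 2.3 gives

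$$\|(T^{(p)}-X^*)_{B'}\|\le\varepsilon_p:=\delta e_p+2\|r\|\le\varepsilon.$$

Since $X^*x^{d-1}=cx^*$, the vector $g=T^{(p)}x^{d-1}$ satisfies (4.2) with $\zeta=2\varepsilon_p$. Lemma 4.1 now gives $e_{p+1}\le9d\varepsilon_p$. Hence $e_{p+1}\le1/2$ and $e_{p+1}\le e_p/2+18d\|r\|$. The result follows by induction. □

**Corollary 4.4.** *Fix $m\ge3$, and let $\varepsilon$ be as in (4.4). For a suitable $q$, the conclusion of Theorem 4.3 holds in each of the following cases.*

1. *$\varepsilon\le1/(300d)$. Step 1 then takes $l\,n^{O(\log(2n/k))}$ operations.*
2. *$\varepsilon\le n^{-\beta}/(200d)$ with $0<\beta\le1$. Step 1 then takes $l\,n^{O(1/\beta)}$ operations.*
3. *$\varepsilon\le k^{-(m-2)/2}/(200d)$. Step 1 then takes $l\,n^{O(1)}$ operations.*

*Proof.* Take $q=\lceil\log_2(2n/k)\rceil$, $q=\lceil1/(2\beta)\rceil$ and $q=1$, respectively. □

**Remark 4.5.** The tensor $X^*$ determines $x^*$ when $m$ is even, and determines it up to sign when $m$ is odd. No condition on the signs or relative sizes of the entries of $x^*$ is needed. The third case uses one fibre and parallels the known polynomial-time regime of sparse tensor PCA [8].

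## 5 Complexity Lower Bound

We use the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [23]. It is equivalent to randomized Weak ETH [20, Theorem 7.1].

**Assumption 5.1.** For no $\epsilon>0$ can a bounded-error randomized algorithm decide the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{O(N^{1-\epsilon})}$.

It suffices to consider formulas with a unique satisfying assignment, and to find that assignment. Indeed, Valiant–Vazirani isolation [24] succeeds with probability $\Omega(1/N)$ using a random Toeplitz hash. Such a hash has circuits of size $N^{1+o(1)}$ [22], and these can be written as clauses without changing the number of solutions. An output assignment can always be checked.

The main difficulty is that the reduction must write down an exact right-hand side $b$ without knowing $x^*$. We arrange that the support of $x^*$ is a subspace over $\mathbb F_2$. Almost every character sums to zero on a subspace, a fact used for sampling lower bounds in [3]. Measurements by characters therefore give a very sparse $b$, which can be guessed.

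To obtain the RIP, we build a graph in which this subspace is a clique and other small dense subgraphs are absent. Monomials that do not correspond to cliques are measured separately.

### 5.1 Matrix equations

First we encode a formula in a few matrices. The use of progression-free sets to extract independent products from a matrix product is due to Coppersmith and Winograd [9].

**Lemma 5.2.** *Fix $\epsilon>0$. A 3-CNF formula with $N$ clauses, $N$ large, can be converted in polynomial time into a system*

$$\sum_{a,a'=0}^{w}\Pi_aC^{(j)}_{aa'}\Pi_{a'}=0\quad(j=1,\dots,J),\qquad\Pi_0=I,\tag{5.1}$$

*in unknown $\mu\times\mu$ matrices $\Pi_1,\dots,\Pi_w$ over $\mathbb F_2$. Here $\mu=\Theta(\sqrt N)$ is a power of two and $w\le\mu^\epsilon$. The solutions correspond bijectively to the satisfying assignments, which can be read from $\Pi_1$.*

*Proof.* Consider a program that starts from $\Pi_1$. Each step introduces a constant matrix, or the sum or product of two earlier matrices. Every step is an equation of the form (5.1) that determines one new unknown. The requirement that a computed matrix vanish has the same form.

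Fix a power of two $\beta\ge\max\{4,2^{2/\epsilon}\}$. Let $h$ be minimal such that $\mu=\beta^h$ satisfies $\mu^2\ge3N$. Index rows and columns by $\mathbb Z_\beta^h$. Implied constants may depend on $\beta$.

*Shears.* The maps $F\mapsto(F_{i,j\pm i})$ and $F\mapsto(F_{i\pm j,j})$ take $O(h)$ steps. To see this, treat one digit at a time. For each of its $\beta$ values, select the rows having that value and permute the columns, or vice versa. Then add the results.

*Entrywise products.* Following Behrend [1], let $\mathcal B$ be a largest subset of $\{0,\dots,\beta/2-1\}^h$ on a sphere centered at the origin. Then $|\mathcal B|\ge\mu/(2^hh\beta^2)$. For $\alpha,\alpha_1,\alpha_2\in\mathcal B$, the equation $\alpha_1+\alpha_2=2\alpha$ in $\mathbb Z_\beta^h$ also holds over the integers. It therefore forces $\alpha_1=\alpha_2=\alpha$.

Suppose that $F$ and $F'$ vanish outside the columns in $\mathcal B$. Shears produce $\tilde F_{i,j}=F_{i,j-i}$ and $\tilde F'_{i,j}=F'_{2i-j,\,j-i}$. For $\alpha\in\mathcal B$,

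$$(\tilde F\tilde F')_{i,i+2\alpha}=\sum_{\alpha_1+\alpha_2=2\alpha}F_{i,\alpha_1}F'_{i+\alpha_1-\alpha_2,\alpha_2}=F_{i,\alpha}F'_{i,\alpha}.$$

A further shear and a multiplication by a constant matrix give the entrywise product $F\circ F'$. For general matrices, move the columns into $\mathcal B$ in $O(h2^h)$ batches. Thus any entrywise product takes $O(h^22^h)$ steps.

*Permutations of entries.* Label the entries by strings of $2\log_2\mu$ bits. The Beneš network [2] writes any permutation as a product of $O(h)$ permutations, each exchanging some pairs of labels that differ in one given bit. Each factor has the form $F\mapsto F+C\circ(F+PFP')$, where $C$ is constant and $P,P'$ are permutation matrices. Thus any permutation takes $O(h^32^h)$ steps.

*The formula.* We may assume that every variable occurs and that every clause has three literal occurrences. Assign the $3N$ occurrences to distinct entries of $\Pi_1$, and require the unused entries to vanish. Require $\Pi_1$ to be invariant under a permutation that cycles the occurrences of each variable.

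Adding a constant matrix to $\Pi_1$ gives the indicator $F$ of the false literals. Require $F\circ\sigma(F)\circ\sigma^2(F)=0$, where $\sigma$ cycles the occurrences in each clause. The whole program has $O(h^32^h)\le\mu^\epsilon$ steps. □

### 5.2 A graph with a planted subspace

Fix $0<\gamma<1/7$, and choose $0<\epsilon<1/10$ with

$$(\tfrac72+2\epsilon)(1+\gamma)\le4-4\epsilon.\tag{5.2}$$

Apply Lemma 5.2, with $\epsilon/2$, to a uniquely satisfiable formula. Let $(\Pi_a^*)$ be the unique solution. All estimates below are for sufficiently large $N$.

Write $\mu=D\kappa$, where $D$ and $\kappa$ are powers of two and $D\asymp\kappa^{1-\epsilon}$. By adding unknowns forced to be zero, assume $w=\lfloor\kappa^\epsilon\rfloor$. Put

$$\lambda=2w\mu\kappa,\quad t=\lfloor\kappa^{1/2-2\epsilon}\rfloor,\quad u=2t^2,\quad\tau=\frac{t(t+1)}2,\quad\nu=\Big\lfloor\frac{(\kappa-3u)\lambda}{\tau}\Big\rfloor.$$

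Let $Q=2^\nu$, $\mathbb F=\mathbb F_Q$, $V=\mathbb F^{2t}$ and $n=|V|$. Then $u<D=o(\kappa)$, and

$$N\asymp\kappa^{4-2\epsilon},\quad\lambda\asymp\kappa^3,\quad u\lambda\asymp\kappa^{4-4\epsilon},\quad\log n\asymp\kappa^{7/2+2\epsilon}.\tag{5.3}$$

Give $V$ a nondegenerate alternating $\mathbb F$-bilinear form $\omega$. An $\mathbb F$-subspace $\Lambda$ is *Lagrangian* if $\Lambda=\Lambda^\perp$. Dimensions and spans without a subscript are over $\mathbb F_2$.

The maps $G_i$ of Lemma 2.4 are $\mathbb F_2$-linear. Choose an $\mathbb F_2$-subspace $P\subseteq\mathbb F$ of dimension $\kappa$, and identify it linearly with $\mathbb K=\mathbb F_{2^\kappa}$. Define

$$Y=\{z\in V:\ G_1(z)=\dots=G_{t-1}(z)=0,\ G_t(z)\in P\},\qquad\pi=G_t|_Y.$$

For an $\mathbb F$-subspace $U$, write $S_U=U\cap Y$.

**Lemma 5.3.**

1. *If $\dim_{\mathbb F}U<t$, then $\dim S_U\le u$.*
2. *If $\dim_{\mathbb F}U\le t$, then $\dim(S_U\cap\ker\pi)\le u$.*
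3. *If $\dim_{\mathbb F}U=t$, then $\kappa\le\dim S_U\le\kappa+u$.*

*Proof.* The first two statements follow from Lemma 2.4 with $s=t-1$ and $s=t$. The second gives the upper bound in the third. The lower bound holds because $Y$ has codimension at most $t\nu-\kappa$. □

For $p\in\mathbb K$, let $E(p)\in\mathbb F_2^{\mu\times\kappa}$ be the matrix of the map

$$\mathbb K\to\mathbb K^D,\qquad\xi\mapsto\xi\,(p,p^2,p^4,\dots,p^{2^{D-1}}).$$

The matrix $E(p)$ is $\mathbb F_2$-linear in $p$. If $p_1,\dots,p_D$ are independent over $\mathbb F_2$, then $[E(p_1)\cdots E(p_D)]$ is invertible, because the Moore matrix $(p_i^{2^{j-1}})$ is invertible.

Draw a uniformly random $\mathbb F_2$-linear map $H:Y\to\mathbb F_2^\lambda$. Read $H(z)$ as a list of matrices

$$\Phi_a(z)\in\mathbb F_2^{\mu\times\kappa},\qquad\Psi_a(z)\in\mathbb F_2^{\kappa\times\mu},\qquad a=1,\dots,w.$$

Set $\Phi_0(z)=E(\pi z)$ and $\Psi_0(z)=\Phi_0(z)^\top$.

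For $z,z'\in Y$, write $z\sim z'$ if $\omega(z,z')=0$ and the following identities hold for all $a$ and $j$, both as written and with $z,z'$ exchanged:

$$\Psi_a(z)\Phi_0(z')=\Psi_0(z)\Phi_a(z'),\qquad\sum_{a,a'}\Psi_a(z)C^{(j)}_{aa'}\Phi_{a'}(z')=0.\tag{5.4}$$

Consistency tests of this kind are standard in reductions to clique; see [7] for a recent example. The relation $\sim$ can be computed from the formula and $H$.

For the analysis, let

$$Y^*=\{z\in Y:\ \Phi_a(z)=\Pi_a^*\Phi_0(z)\text{ and }\Psi_a(z)=\Psi_0(z)\Pi_a^*\text{ for all }a\}.$$

This is the kernel of a uniformly random linear map $Y\to\mathbb F_2^\lambda$. Any two points of $Y^*$ satisfy (5.4).

**Lemma 5.4.** *Suppose that $z\sim z'$ for all $z\in\Omega$ and $z'\in\Omega'$. If $\pi(\Omega)$ and $\pi(\Omega')$ both span spaces of dimension at least $D$, then $\Omega\cup\Omega'\subseteq Y^*$.*

*Proof.* Choose $z_1,\dots,z_D\in\Omega$ with independent images under $\pi$. Stack the matrices $\Psi_a(z_i)$ into a square matrix $\bar\Psi_a$, and put

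$$\Pi_a=\bar\Psi_0^{-1}\bar\Psi_a.\tag{5.5}$$

The first identity in (5.4) gives $\Phi_a(z')=\Pi_a\Phi_0(z')$ for $z'\in\Omega'$. The columns of the matrices $\Phi_0(z')$ span $\mathbb F_2^\mu$. So the same identity gives $\Psi_a(z)=\Psi_0(z)\Pi_a$ for $z\in\Omega$.

The second identity now shows that $(\Pi_a)$ solves (5.1). By uniqueness, $\Pi_a=\Pi_a^*$. Exchanging $\Omega$ and $\Omega'$ gives the remaining conditions. □

Call a $t$-dimensional $\mathbb F$-subspace $U$ *heavy* if $\dim(U\cap Y^*)\ge\kappa-u$.

**Lemma 5.5.** *With probability at least $2^{-5u\lambda}$, there is a Lagrangian $\Lambda$ such that*

*(a) $S_\Lambda\subseteq Y^*$;*

*(b) there is no $U\ne\Lambda$ for which both $U$ and $U^\perp$ are heavy.*

*Proof.* The number of Lagrangians is $\mathcal N=\prod_{i=1}^t(Q^i+1)\in[Q^\tau,2Q^\tau]$. There are at most $4Q^{t^2}\le Q^{2\tau}$ subspaces of $\mathbb F$-dimension $t$. For two distinct such subspaces, Lemma 5.3 gives $\dim(S_U\cap S_{U'})\le u$.

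Fix $\Lambda$. The event (a) has probability at least $2^{-(\kappa+u)\lambda}$. Conditioned on it, a subspace $R\subseteq Y$ lies in $Y^*$ with probability

$$2^{-\lambda(\dim R-\dim(R\cap S_\Lambda))}.$$

Each $S_U$ has at most $2^{\kappa^2}$ subspaces of dimension $\kappa-u$. Hence a given $U\ne\Lambda$ is heavy with conditional probability at most

$$\rho:=2^{\kappa^2-(\kappa-2u)\lambda}.$$

Call a pair $(\Lambda,U)$ with $U\ne\Lambda$ *special* if $U=U^\perp$ or $\dim((S_U+S_{U^\perp})\cap\Lambda)>u$.

Suppose the pair is not special. Let $R\subseteq S_U$ and $R'\subseteq S_{U^\perp}$ have dimension $\kappa-u$. Then $R+R'$ has dimension at least $2\kappa-3u$ and meets $S_\Lambda$ in dimension at most $u$. So $U$ and $U^\perp$ are both heavy with conditional probability at most $\rho^2$.

We next count the special pairs. If $\dim((S_U+S_{U^\perp})\cap\Lambda)>u$, then this intersection spans $\Lambda$ over $\mathbb F$, by Lemma 5.3(1). Since $|S_U+S_{U^\perp}|\le2^{4\kappa}$, a given $U$ has at most $2^{4\kappa t}$ such $\Lambda$. The number of special pairs is therefore at most

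$$\mathcal N^2+Q^{2\tau}2^{4\kappa t}\le\mathcal NQ^\tau2^{5\kappa t}.$$

The choice of $\nu$ gives $Q^\tau\rho\le2^{\kappa^2-u\lambda}$. Consequently,

$$\sum_\Lambda\Pr[\text{(b) fails}\mid\text{(a)}]\le\mathcal N\big(2^{5\kappa t}Q^\tau\rho+(Q^\tau\rho)^2\big)\le\mathcal N/2.$$

The events "(a) and (b) hold for $\Lambda$" are disjoint, since a Lagrangian satisfying (a) is heavy. Their union has probability at least

$$\tfrac12\mathcal N2^{-(\kappa+u)\lambda}\ge2^{-1-\tau-4u\lambda}\ge2^{-5u\lambda}.\qquad\square$$

From now on, fix $H$ and $\Lambda$ as in Lemma 5.5. Put $S=S_\Lambda$ and $k=|S|\in[2^\kappa,2^{\kappa+u}]$. All pairs of points of $S$, equal or not, are related by $\sim$. We bound the remaining pairs by counting bicliques, as in [19].

**Lemma 5.6.** *There is $\theta=2^{-\Omega(\kappa^\epsilon)}$ such that, whenever $S\subseteq B\subseteq Y$, at most $\theta|B|^2$ pairs $(z,z')\in B^2\setminus S^2$ satisfy $z\sim z'$.*

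*Proof.* Let $\mathcal T\subseteq B^2$ have density $\varrho$, and let $s\ge1$. Call two tuples $\mathbf z,\mathbf z'\in B^{2s}$ a *complete pair* if $(z_i,z_j')\in\mathcal T$ for all $i,j$. Two applications of Hölder's inequality show that the fraction of complete pairs is at least $\varrho^{4s^2}$.

Suppose that we assign to each $s$-tuple a subset of $Y$, called its *container*. Suppose also that, in every complete pair, one of the two tuples lies in a container of size at most $M$ assigned to $s$ of its own entries. The fraction of such tuples is at most $\binom{2s}s(M/|B|)^s$. Since $|B|\ge2^\kappa$, we obtain

$$\varrho\le(8M/2^\kappa)^{1/(4s)}.\tag{5.6}$$

We apply this to two classes of related pairs. In both, the $\mathbb F$-spans of the tuples in a complete pair are orthogonal. So either one span has dimension less than $t$, or the spans are $U$ and $U^\perp$ with $\dim_{\mathbb F}U=t$.

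*Pairs with a point outside $Y^*$.* Take $s=t+D$, with containers

$$\{z\in Y\cap\operatorname{span}_{\mathbb F}\mathbf z:\ \pi z\in\operatorname{span}\pi(\mathbf z)\}.$$

In a complete pair, one tuple has $\dim_{\mathbb F}\operatorname{span}_{\mathbb F}\mathbf z\le t$ and $\dim\operatorname{span}\pi(\mathbf z)<D$. If one span has dimension less than $t$, this follows from Lemma 5.3(1) and $u<D$. Otherwise it follows from Lemma 5.4.

Some $t+D$ entries of this tuple generate both of its spans. By Lemma 5.3(2), we may take $M=2^{u+D}$. Then (5.6) gives $\varrho\le2^{-\Omega(\kappa/D)}$.

*Pairs in $(Y^*)^2\setminus S^2$.* Take $s=t$, with containers $Y^*\cap\operatorname{span}_{\mathbb F}\mathbf z$. If one span has dimension less than $t$, its container has at most $2^u$ points. Otherwise $U\ne\Lambda$, since the pairs are not in $S^2$. By (b), one of $U$ and $U^\perp$ is not heavy.

Thus we may take $M=2^{\kappa-u}$, and (5.6) gives $\varrho\le2^{-\Omega(t)}$. Both $\kappa/D$ and $t$ are $\Omega(\kappa^\epsilon)$. □

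### 5.3 The tensor equations

Index the $n$ unknowns by $V$, and regard $\Gamma=V^d$ as an additive group. Its characters take values $\pm1$. Let $\mathcal E\subseteq Y^d$ consist of the tuples with $z_i\sim z_j$ for all $i\ne j$. It contains the subgroup $\Sigma=S^d$, of size $K=k^d$.

Choose a power of two $L\in[\kappa^2,4\kappa^2)$ such that $l_1=LK$ is a power of four. Put $l_2=K^2$ and $l=l_1+l_2$. Then $l=2^{O(\kappa)}\le n$.

Draw independent uniform characters $\chi_1,\dots,\chi_l$ of $\Gamma$, and define

$$a_{ie}=\begin{cases}l_1^{-1/2}\chi_i(e),&i\le l_1,\ e\in\mathcal E,\\ l_2^{-1/2}\chi_i(e),&i>l_1,\ e\notin\mathcal E,\\ 0,&\text{otherwise.}\end{cases}\tag{5.7}$$

These entries are rational. Constructing them requires the relation $\sim$ and the number $k$, but not the set $S$.

Let $x^*$ be the indicator vector of $S$, and let $b=\mathscr A(x^*)^d$. Then $b_i=Kl_1^{-1/2}$ if $i\le l_1$ and $\chi_i$ is trivial on $\Sigma$. All other entries of $b$ are zero.

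**Lemma 5.7.** *Fix an integer $C\ge2$. With probability $1-o(1)$, we have $\delta_{Ck}(\mathscr A)=o(1)$, and $b$ has at most $2L$ nonzero entries.*

*Proof.* Let $X=X_B$ with $|B|\le Ck$. Split $X=X_0+X_1+X_2$ according to the sets $\Sigma$, $\mathcal E\setminus\Sigma$ and $\Gamma\setminus\mathcal E$.

Every tuple in $\mathcal E\setminus\Sigma$ contains a related pair outside $S^2$. Lemma 5.6, applied to $(B\cap Y)\cup S$, shows that $X_1$ is $s_1$-sparse, where

$$s_1=\lceil d^2\theta(C+1)^dK\rceil=2^{-\Omega(\kappa^\epsilon)}K.$$

The part $X_2$ is $C^dK$-sparse.

Let $\mathcal F_1$ and $\mathcal F_2$ be the matrices with rows $l_1^{-1/2}\chi_i$ for $i\le l_1$ and $l_2^{-1/2}\chi_i$ for $i>l_1$, respectively. Then

$$\|\mathscr AX\|^2=\|\mathcal F_1(X_0+X_1)\|^2+\|\mathcal F_2X_2\|^2.$$

Each estimate below holds with probability $1-o(1)$, uniformly in $B$ and $X$.

A uniform character satisfies $\mathbb E\chi\chi^\top=I$, and $\log|\Gamma|=\kappa^{O(1)}$. Lemma 2.5 and Markov's inequality therefore give

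$$\|\mathcal F_1X_1\|^2=(1+o(1))\|X_1\|^2,\qquad\|\mathcal F_2X_2\|^2=(1+o(1))\|X_2\|^2.$$

For a character $\eta$ of $\Sigma$, let $I_\eta=\{i\le l_1:\chi_i|_\Sigma=\eta\}$. Its size is binomial with mean $L\ge\kappa^2$. By Chernoff's bound and a union bound over the $K=2^{O(\kappa)}$ characters,

$$\big||I_\eta|-L\big|\le\kappa^{-1/4}L\quad\text{for all }\eta.$$

Taking $\eta$ trivial proves the claim about $b$. By Parseval's identity,

$$\|\mathcal F_1X_0\|^2=l_1^{-1}\sum_\eta|I_\eta|\langle\eta,X_0\rangle^2=(1+o(1))\|X_0\|^2.$$

It remains to bound the cross term. Condition on sets $I_\eta$ with the sizes above. Let $y_\eta$ be the restriction of $|I_\eta|^{-1}\sum_{i\in I_\eta}\chi_i$ to $\Gamma\setminus\Sigma$. These $K$ vectors are independent and have entries in $[-1,1]$.

A uniformly random extension of $\eta$ to $\Gamma$ has mean zero at every point outside $\Sigma$. So, for $v$ supported outside $\Sigma$,

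$$\frac1K\sum_\eta\mathbb E\langle y_\eta,v\rangle^2=\frac1K\sum_\eta\frac{\mathbb E\big[\langle\chi,v\rangle^2\,\big|\,\chi|_\Sigma=\eta\big]}{|I_\eta|}\le\frac2L\|v\|^2.$$

Lemma 2.5, with $R=K$ and $s=s_1$, yields $K^{-1}\sum_\eta\langle y_\eta,X_1\rangle^2=o(1)\|X_1\|^2$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$|\langle\mathcal F_1X_0,\mathcal F_1X_1\rangle|\le\frac2K\sum_\eta|\langle\eta,X_0\rangle\langle y_\eta,X_1\rangle|=o(1)\|X_0\|\|X_1\|.$$

Adding these estimates gives $\|\mathscr AX\|^2=(1+o(1))\|X\|^2$. □

We can now prove the lower bound.

**Theorem 5.8.** *Suppose that Assumption 5.1 holds. Fix $m\ge3$, an integer $C\ge2$, $\delta>0$ and $0<\gamma<1/7$. No randomized algorithm solves the following problem with probability at least $2/3$ in time $n^{O((\log n)^\gamma)}$.*

*The input consists of $k$ and rational $\mathscr A,b$ with $l\le n$. It is promised that $\delta_{Ck}(\mathscr A)\le\delta$, and that $b=\mathscr A(x^*)^{m-1}$ for some $x^*\in\{0,1\}^n$ with $k$ ones. The task is to find a $k$-sparse $x$ with*

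$$\|\mathscr Ax^{m-1}-b\|\le\tfrac12\|b\|.$$

*Proof.* We may assume $\delta\le1/4$. Suppose that such an algorithm exists. Given a uniquely satisfiable formula, perform the following trial.

1. Draw $H$ and compute the relation $\sim$.
2. For each power of two $k\in[2^\kappa,2^{\kappa+u}]$, draw a tensor (5.7).
3. Enumerate all $b$ with at most $2L$ nonzero entries, each equal to $Kl_1^{-1/2}$. There are $2^{O(\kappa^3)}$ choices. Run the algorithm on each, stopping at its time bound.
4. For each $k$-sparse output $x$, enumerate the $D$-tuples in $\operatorname{supp}(x)\cap Y$ with independent images under $\pi$. There are at most $k^D=2^{O(\kappa^2)}$ of them. Compute $\Pi_1$ by (5.5), and test the resulting assignment.

By Lemmas 5.5 and 5.7, with probability $\Omega(2^{-5u\lambda})$ one call receives the instance of Section 5.3, that instance satisfies the promise, and the call succeeds. For this call, the RIP gives

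$$\|x^{\otimes d}-(x^*)^{\otimes d}\|^2\le\frac{1+\delta}{4(1-\delta)}K\le\frac K2.$$

Each element of $\Sigma\setminus\operatorname{supp}(x)^d$ contributes $1$ to the left side. Hence

$$|S\cap\operatorname{supp}(x)|\ge k/2>2^{u+D}.$$

By Lemma 5.3(2), this intersection contains $D$ points with independent images under $\pi$. They lie in $Y^*$, so (5.5) returns $\Pi_1^*$ and the trial finds the satisfying assignment.

By (5.2) and (5.3), each trial takes time $2^{O(\kappa^{4-4\epsilon})}$. Repeating it $O(2^{5u\lambda})$ times gives success probability at least $2/3$, in total time

$$2^{O(\kappa^{4-4\epsilon})}\le2^{O(N^{1-\epsilon/2})}.$$

Together with isolation, this contradicts Assumption 5.1. □

**Remark 5.9.** The theorem also applies to every weaker notion of RIP, such as the RIP on sparse tensors of bounded rank. It is already the initialization that is hard, since Step 2 of Algorithm 3.1 converges linearly from any sufficiently accurate point.

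**Remark 5.10.** For $C\ge3$ and $\delta\le1/(300d)$, Step 1 of Algorithm 3.1 solves the problem in Theorem 5.8. The tensors $\mathcal R(T,g)^{\otimes d}$ and the squared residuals are rational, so only one final root needs to be approximated. The cost is $n^{O(\log n)}$ times a polynomial in the input length. Thus the two bounds concern the same problem in the same model of computation.

## 6 Concluding Remarks

For tensor equations of fixed order $m\ge3$, a small constant RIP on subsystems of $3k$ unknowns gives stable recovery of every $k$-sparse solution in quasi-polynomial time. Under the randomized Satisfiability Hypothesis, quasi-polynomial time is also necessary, even without noise and for any fixed isometry constant. Under this hypothesis, any polynomial-time theory for (1.2) needs more than a constant RIP of order $O(k)$. One sufficient addition is that the constant and the noise be polynomially small.

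Two questions remain. The first is to determine the optimal exponent $\gamma$ in the running time $n^{(\log n)^\gamma}$, which we have placed between $1/7$ and $1$. The second is whether the order $k^{-(m-2)/2}$ in Corollary 4.4 is the true limit of polynomial-time recovery when $k=n^{o(1)}$.
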